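# Optimal Leader-following under Measurement Noises: Sharp Error Growth on Long Chains and the Suboptimality of Linear Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately $n$ integrator agents can follow a time-varying leader when each agent knows its own position and measures those of its neighbors in white noise of a common intensity. The leader's path depends linearly on finitely many unknown Gaussian parameters, and one follower measures it directly. The cost is the long-run, time-integrated mean square error per follower, with no charge for control effort. For every linear protocol the normalized cost is at least the mean effective resistance to the leader, which is of order $n$ on a chain. The optimum over all measurement-based distributed protocols is exponentially smaller. Under a regularity condition that covers leaders with power-law velocity profiles, it is $(4+o(1))\log n/\log\log n$ on the one-way chain and $(\frac12+o(1))\log n/\log\log n$ on the two-way chain. On square lattices it is bounded. The order $\log n/\log\log n$ is also attained under unknown directed switching with a known dwell time, if every topology is rooted at the leader through the same follower. Our protocols use no communication channel: the followers signal by small oscillations of their own positions.

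## 1. Introduction

Distributed coordination lets a large group of vehicles or sensors act together although each member observes only a few others [1]. A basic task is to follow a moving leader that most of the group cannot see [2]. When the observations are noisy, every intermediate agent degrades what is known about the leader, and one would like to know how much of this loss is unavoidable.

Decreasing consensus gains were used against measurement noises in [3,4], and [4] introduced the class of measurement-based distributed protocols. Shang [5] posed the problem of following a time-varying leader within this class and gave a linear protocol that converges in mean square; see also [6]. Rates of convergence in time for linear protocols are obtained in [7,8]. The dependence on network size has been studied for linear feedback under persistent noise, where effective resistance is a central quantity [9,10,11]. In particular, the variance in [10] grows linearly with size in one dimension and logarithmically in two. An impossibility result for nonlinear chains is proved in [12], for homogeneous controllers and deterministic disturbances. To our knowledge, the best accuracy attainable in the full class of protocols of [4,5] has not been determined, even on a chain.

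In this paper we determine it asymptotically on long chains. The leader is known up to Gaussian initial data and is measured by one follower. Take, for instance, an unknown constant velocity and noise intensity $\sigma$. We prove that, as $n\to\infty$,

$$
\inf_{\text{protocols}}\ \limsup_{T\to\infty}\frac1{n\log T}\sum_{i=1}^nE\int_0^T(x_i-x_0)^2dt\ \sim\ 12\,\sigma^2\frac{\log n}{\log\log n}
$$

if each follower measures only its predecessor. If it also measures its successor, the constant $12$ becomes $3/2$. For linear protocols, with arbitrary memory and time-varying gains, the same quantity is at least $3\sigma^2n/4$ on both chains. We also treat general rooted digraphs, rectangular lattices and switching topologies.

A follower's position is both the quantity being judged and its only means of informing others. This double role is the subject of Witsenhausen's counterexample [13], where quantizing strategies can beat linear ones by an unbounded factor [14]; see [15,16] for recent developments. The closest earlier work is that of Polyanskiy and Wu [17]. They send one message through $n$ Gaussian relays of fixed average power, show that the surviving information is at best of order $\log\log n/\log n$, and apply this to a multistage Witsenhausen problem. In our problem no power is prescribed, the leader must be located with ever greater precision, past errors have to be repaired, and the graph may have cycles.

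Our protocols combine classical orthogonal signalling with an anytime tree code in the spirit of [18,19]. The two-way protocol adds a confirmation step like that of [20]. The lower bound for the one-way chain adapts the coupling estimate of [17]. For graphs with cycles we splice two runs of the network along a cut, an analogue of the Landau–Peierls argument against order in one dimension.

Section 2 states the problem and the protocol. Section 3 proves the upper and lower bounds and combines them in Theorem 6, the main result. Section 4 evaluates the bounds in an example, and Section 5 concludes.

## 2. Problem formulation

Let $\overline{\mathcal G}$ be a digraph on $\{0,1,\dots,n\}$. Vertex $0$ is the leader and has no incoming arcs. An arc $(j,i)$ means that $i$ measures $j$, and $\mathcal N_i$ is the set of such $j$. The *depth* $D$ is the largest directed distance from $0$ to a follower. Regarding each arc as a unit resistor, the effective resistance between $0$ and $i$ is

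$$
\mathcal R_i=\max_{h\ne0,\ h_0=0}\ \frac{h_i^2}{\sum_{(j,l)}(h_l-h_j)^2},\tag{1}
$$

where the sum is over the arcs [21]. The *one-way chain* $\vec{\mathcal P}_n$ has arcs $(i-1,i)$ for $1\le i\le n$. The *two-way chain* $\mathcal P_n$ also has the arcs $(i,i-1)$ for $2\le i\le n$.

The followers obey $\dot x_i=u_i$ with deterministic initial positions. The leader's position is

$$
x_0(t)=f(t)+\phi(t)^T\theta,\qquad\theta\sim N(0,\sigma^2I_d),\tag{2}
$$

where $f$ and $\phi$ are known and locally absolutely continuous. Any Gaussian prior can be put in this form by changing $f$ and $\phi$. The leader of [5],

$$
\dot x_0=g(t)v_0,\qquad\dot v_0=a_0(t),\tag{3}
$$

with known $g,a_0$ and a nondegenerate Gaussian initial state, is of this form with $d=2$. Follower $i$ observes

$$
dY_{ji}=x_j\,dt+\sigma\,dW_{ji},\qquad j\in\mathcal N_i,\tag{4}
$$

where the $W_{ji}$ are standard Brownian motions, independent of each other and of $\theta$.

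In a measurement-based distributed protocol [4,5], $u_i$ depends on the past of $x_i$ and of these observations. Accordingly, a *protocol* is a family of nonanticipative functionals $x_i(t)=F_i\big(t,(Y_{ji})_{j\in\mathcal N_i}\big)$ for which (4) has a solution. We require $\int_0^TF_i^2dt<\infty$ a.s. for all $T$, both in the closed loop and when the inputs are pure noise. The protocol is *linear* if

$$
x_i(t)=c_i(t)+\sum_{j\in\mathcal N_i}\int_0^tK_{ji}(t,\tau)\,dY_{ji}(\tau)\tag{5}
$$

with deterministic, locally bounded $c_i$ and $K_{ji}$.

Subtracting $f$ from all positions and dividing by $\sigma$, we assume from now on that $f=0$ and $\sigma=1$. Define

$$
J_i[s,t]=E\int_s^t(x_i-x_0)^2d\tau,\qquad J[s,t]=\frac1n\sum_{i=1}^nJ_i[s,t],
$$

and write $J_i(T)$ and $J(T)$ for the interval $[0,T]$. Let

$$
R(t)=I_d+\int_0^t\phi\phi^Td\tau,\qquad\ell(t)=\log\lambda_{\max}(R(t)),\qquad p(t)=\phi^TR^{-1}\phi=\frac d{dt}\log\det R(t).
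$$

A Kalman filter that observes the leader directly has mean square error $p(t)$, so its integrated error lies between $\ell(T)$ and $d\,\ell(T)$. We therefore study

$$
c(\overline{\mathcal G})=\inf_{\text{protocols}}\ \limsup_{T\to\infty}\frac{J(T)}{\ell(T)}.
$$

The same infimum over linear protocols is denoted by $c_{\rm lin}(\overline{\mathcal G})$.

Given $\rho\ge4$, divide time into *epochs*. Put $t_0=0$ and $R_k=R(t_k)$. Let $s_k$ and $t_{k+1}$ be the first times at which $\lambda_{\max}(R_k^{-1}R(t))$ equals $2$ and $\rho$, respectively. Let $N_\rho(T)=\max\{k:t_k\le T\}$. Since $R_{k+1}\le\rho R_k$ and $\det R_{k+1}\ge\rho\det R_k$,

$$
\frac{\ell(T)}{\log\rho}-1\le N_\rho(T)\le\frac{\log\det R(T)}{\log\rho}\le\frac{d\,\ell(T)}{\log\rho}.\tag{6}
$$

Set $|y|_k=|R_k^{1/2}y|$, $\mathbb L_k=R_k^{-1/2}\mathbb Z^d$ and $M=\lceil200\rho(22\sqrt\rho)^d\rceil$. Our protocol has three parts.

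- **Encoding.** Follower 1 measures the leader. At time $t_k$, $k\ge1$, it computes the Kalman estimate $\hat\theta_k=R_k^{-1}\int_0^{t_k}\phi\,dY_{01}$ and a point $z_k\in\mathbb L_k$ nearest to it in $|\cdot|_k$. It forms a *label* $b_k=H_k(z_1,\dots,z_k)\in\{1,\dots,M\}$. The maps $H_k$ are chosen in Lemma 1.

- **Relaying.** The first half of $[t_k,s_k]$ contains finitely many consecutive *slots*. On a slot $I$, take orthonormal functions $\psi_0,\dots,\psi_M$ that vanish at its ends and are orthogonal to the components of $\phi$. They can be chosen in the spans of disjoint blocks of $d+1$ sine functions, so that $\psi_b^2\le2(d+1)/|I|$. A follower *emits $b$ with amplitude $A$* by adding $A\psi_b$ to its position. The *energy* of this emission is $A^2$. A relay rule, specified below for each topology, leaves follower $i$ with a version $\hat b_{ik}$ of $b_k$.

- **Tracking.** For $\mathbf y=(y_1,\dots,y_k)\in\mathbb L_1\times\dots\times\mathbb L_k$ put $y_0=0$ and $q_l(\mathbf y)=|y_l-y_{l-1}|_l^2/(16\rho)$. Follower $i$ minimizes
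$$
S(\mathbf y)=\sum_{l=1}^k\Big(q_l(\mathbf y)+\log M\cdot\mathbf 1\{H_l(y_1,\dots,y_l)\ne\hat b_{il}\}\Big),
$$
whose sublevel sets are finite. It takes $\hat z_{ik}$ to be the last entry of a minimizer, with $\hat z_{i0}=0$. Its position is
$$
x_i(t)=\phi(t)^T\vartheta_i(t)+\chi_i(t).\tag{7}
$$
Here $\chi_i$ is the sum of its emissions. The vector $\vartheta_i$ moves linearly from $\hat z_{i,k-1}$ to $\hat z_{ik}$ during the second half of $[t_k,s_k]$ and is otherwise constant.

A follower with $x_i(0)\neq0$ first moves to $0$ in a short initial interval. The path (7) is absolutely continuous and the control is $u_i=\dot x_i$.

For an arc $(j,i)$ between followers, the *correlation* $\int_I\psi_b\,dY_{ji}$ is unaffected by $\vartheta_j$. It equals the amplitude with which $j$ emits $b$ (zero if it does not), plus the *noise coordinate* $\int_I\psi_b\,dW_{ji}$. The noise coordinates are independent standard normal variables. We call a relay rule *reliable* if $\hat b_{ik}$ is a function of $b_k$ and the noise coordinates of epoch $k$, and $P(\hat b_{ik}\ne b_k)\le M^{-2}$ for every $i$ and every value of $b_k$.

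**Remark 1.** *The protocol of [5] is linear but takes two independent readings on each arc. Their mean is a measurement (4) with $\sigma^2$ halved. Their difference is independent noise, which only adds variance. Our lower bound for linear protocols therefore applies to it with $\sigma^2/2$ in place of $\sigma^2$.*

## 3. Convergence analysis

Assumptions (A1) and (A2) hold throughout. Assumption (A3) is needed only for the exact constants.

**(A1)** Follower 1 is the only follower that measures the leader, and every follower is reachable from $0$.

**(A2)** $\int_0^\infty|\phi|^2dt=\infty$, that is, $\ell(T)\to\infty$.

**(A3)** $\lim_{\rho\to\infty}\limsup_{T\to\infty}N_\rho(T)\log\rho/\ell(T)=1$.

**Remark 2.** *The leader (3) satisfies (A2) for every $g$. By (6), (A3) holds when $d=1$. Section 4 verifies it for (3) when $g$ is a power law.*

### 3.1. Fixed topology

The first lemma shows that rare mistakes in the labels do not accumulate over time.

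**Lemma 1.** *The maps $H_k$ can be chosen, depending only on $\phi$ and $\rho$, so that every reliable relay rule gives $E|\hat z_{ik}-\theta|_k^2\le7d$ for all $i,k$. If the expected energy emitted by follower $i$ in each epoch is at most $\mathcal E_i$, then*

$$
J_i(T)\le(N_\rho(T)+1)(\mathcal E_i+14d\rho).\tag{8}
$$

**Proof.** Write $\mathbf z=(z_1,\dots,z_k)$ and $\hat\theta_0=0$. The increment $\hat\theta_l-\hat\theta_{l-1}$ is independent of $z_1,\dots,z_{l-1}$. It is centered Gaussian with covariance $R_{l-1}^{-1}-R_l^{-1}\le\rho R_l^{-1}$. Rounding gives $|z_l-z_{l-1}|_l\le|\hat\theta_l-\hat\theta_{l-1}|_l+\sqrt{d\rho}$. Hence

$$
E\big[e^{2q_l(\mathbf z)}\mid z_1,\dots,z_{l-1}\big]\le(\sqrt2\,e^{1/4})^d\le2^d.\tag{9}
$$

Comparing a sum with an integral, we also have, for any $y_{l-1}$,

$$
\sum_{y_l\in\mathbb L_l}e^{-q_l(\mathbf y)/2}\le\big(1+\sqrt{32\pi\rho}\big)^d\le(11\sqrt\rho)^d.\tag{10}
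$$

Let $\mathbf y\ne\mathbf z$, and let $l_0$ be the first index at which they differ. Put $h_l=1$ if their $l$th labels agree, and $h_l=2/M$ otherwise. When the labels differ, the $l$th indicator terms contribute to $e^{S(\mathbf z)-S(\mathbf y)}$ a factor $1/M$ if $\hat b_{il}=b_l$, and at most $M$ if not. By reliability this factor has conditional mean at most $2/M$. Given $\mathbf z$, different epochs are independent, so

$$
P\big(S(\mathbf y)\le S(\mathbf z)\mid\mathbf z\big)\le\prod_{l=l_0}^kh_l\,e^{q_l(\mathbf z)-q_l(\mathbf y)}.
$$

Let $Q=\sum_{l\ge l_0}(q_l(\mathbf y)+q_l(\mathbf z))$. Since $|\cdot|_k^2\le\rho^{k-l}|\cdot|_l^2$, the Cauchy–Schwarz inequality gives

$$
|y_k-z_k|_k^2\le64\rho^{k-l_0+1}Q\le64\rho^{k-l_0+1}e^{Q/2}.
$$

Consequently $E|\hat z_{ik}-z_k|_k^2\le64\Phi_k$, where $\Phi_0=0$ and

$$
\Phi_k=E\sum_{\mathbf y\ne\mathbf z}\ \prod_{l=l_0}^k\rho\,h_l\,e^{2q_l(\mathbf z)-q_l(\mathbf y)/2}.
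$$

This quantity does not depend on the relay rule.

Suppose $H_1,\dots,H_{k-1}$ have been fixed with $\Phi_{k-1}\le1/64$. Draw the values of $H_k$ independently and uniformly. The mean of $h_k$ is then at most $3/M$. The first $k-1$ entries of $\mathbf y$ either agree with those of $\mathbf z$ or index a term of $\Phi_{k-1}$. By (9) and (10), the mean of $\Phi_k$ is at most

$$
(1+\Phi_{k-1})\frac{3\rho}M(22\sqrt\rho)^d\le\frac{65}{64}\cdot\frac3{200}<\frac1{64}.
$$

Some deterministic $H_k$ therefore has $\Phi_k\le1/64$. Since $E|\hat\theta_k-\theta|_k^2=d$ and $|z_k-\hat\theta_k|_k\le\sqrt d/2$, we obtain $E|\hat z_{ik}-\theta|_k^2\le(1+\frac32\sqrt d)^2\le7d$.

The emissions are orthogonal to $\phi$, so their energies add to the cost of $\phi^T\vartheta_i$. The estimate $\hat z_{ik}$ is used only before time $s_{k+1}$, and $R(s_{k+1})\le2\rho R_k$. By convexity it contributes at most $14d\rho$. For $k=0$ the contribution is at most $2d\rho$, which leaves room for the initial motion. Summing over $0\le k\le N_\rho(T)$ proves (8). $\square$

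Call numbers $\kappa_1,\dots,\kappa_n\ge0$ *feasible* if every follower is within directed distance $1$ of follower 1 when the arc $(j,i)$ is given length $e^{-\kappa_j}$. The choice $\kappa_j=\log D$ is always feasible.

**Theorem 1.** *For any feasible $(\kappa_j)$ and any $\rho\ge4$, there is a protocol such that, for all $i$ and $T$,*

$$
J_i(T)\le(N_\rho(T)+1)(4\kappa_i+12\log M+14d\rho).\tag{11}
$$

*Under this protocol, $E(x_i(t)-x_0(t))^2\to0$ if $p(t)\to0$. If $p(t)=O(1/t)$, this error is $O(1/t)$ and $x_i(t)-x_0(t)\to0$ almost surely.*

**Proof.** Take a shortest-path tree from follower 1 for the above lengths, and divide the first half of $[t_k,s_k]$ into $n$ equal slots. Follower 1 emits $b_k$ in the first slot. Every other follower adopts the label with the largest correlation in its parent's slot and emits it in the next slot. Follower $j$ uses energy $\mathcal E_j=4\kappa_j+12\log M$.

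The label changes on an arc leaving $j$ with probability at most $Me^{-\mathcal E_j/4}=e^{-\kappa_j}M^{-2}$. By feasibility the rule is reliable, and (11) follows from Lemma 1.

For $t\in[t_k,t_{k+1}]$ we have

$$
|\phi^T(\vartheta_i-\theta)|^2\le\rho^2p(t)\big(|\hat z_{i,k-1}-\theta|_{k-1}^2+|\hat z_{ik}-\theta|_k^2\big).
$$

Moreover $\chi_i^2\le C/(s_k-t_k)$ on $[t_k,s_k]$, with $C$ independent of $k$, and $\int_{t_k}^{s_k}p\,dt\ge\log2$. If $p\to0$, then $s_k-t_k\to\infty$ and mean square convergence follows. If $p=O(1/t)$, then $s_k/t_k$ is bounded away from $1$, which gives the rate $O(1/t)$. In that case $t_k$ grows at least geometrically, so $\sum_kE\sup_{[t_k,t_{k+1}]}(x_i-x_0)^2<\infty$. $\square$

In many graphs only a few followers need a large $\kappa_j$. Suppose that all arcs between followers come in opposite pairs. For $r>0$, let $V(r)$ be the minimum, over followers $i$, of the number of followers at distance less than $r$ from $i$. Put $\Gamma=\sum_{r=1}^D1/V(r)\ge1$.

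**Lemma 2.** *In this case there are feasible numbers with $\frac1n\sum_j\kappa_j\le100\,\Gamma$.*

**Proof.** Let $L$ be the least integer with $2^L\ge D$, and put $A_L=\{1\}$. For $k=L-1,\dots,0$, choose a maximal set $U_k$ of followers at distance at least $2^k$ from each other and from $A_{k+1}$. Join each of them to $A_{k+1}$ by a shortest path, and add these paths to $A_{k+1}$ to obtain $A_k$. Every follower is at distance less than $2^k$ from $A_k$. Thus the paths of level $k$ have fewer than $2^{k+1}$ arcs, and $A_0$ contains all followers.

Set $\kappa_j=\log4\cdot\#\{k<L:j\in A_k\}$. Each follower is joined to follower 1 using at most one path of each level. The total length is at most $\sum_k2^{k+1}4^{-k-1}\le1$, so these numbers are feasible.

Fix $k$. For each $l\ge k$ and $i\in U_l$, mark the vertices on the path of $i$ whose distance from $i$ is a multiple of $2^k$ less than $2^{l-2}$. This marks at least $2^{l-k-2}$ vertices on that path. Any two marked vertices are at distance at least $2^{k-1}$, so there are at most $n/V(2^{k-2})$ of them. Hence

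$$
|A_k|\le1+\sum_{l\ge k}2^{l+1}|U_l|\le\frac{9\cdot2^kn}{V(2^{k-2})}.
$$

Summing over $k<L$ gives $\sum_k|A_k|\le72n\Gamma$, and $72\log4<100$. $\square$

On the two-way chain, one emission can pass the label forward and confirm it backward. This reduces the energy by a factor of eight.

**Theorem 2.** *On $\mathcal P_n$, with $n$ large and $\rho=\log n/\log\log n$, there is a protocol such that, for all $i$ and $T$,*

$$
J_i(T)\le(N_\rho(T)+1)\big(\tfrac12+o(1)\big)\log n.
$$

*The term $o(1)$ depends only on $n$ and $d$ and vanishes as $n\to\infty$.*

**Proof.** Put

$$
\eta=(\log n)^{1/4},\qquad A=\eta+\sqrt{\tfrac12\log(2nM^3)},\qquad B=\sqrt{2\log(24n^2M^3)},
$$

so that $2\eta\le A\le B$. A *soft* emission has amplitude $A$ and a *loud* one has amplitude $3B$. A symbol is *heard* if its correlation exceeds $2B$. A slot *matches* a label $b$ if all $M+1$ correlations differ by less than $\eta$ from their noiseless values under a soft emission of $b$.

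Assign three consecutive slots to each follower, in the order $1,\dots,n$. Each follower starts its slots with a guess in $\{0,\dots,M\}$. The guess and final label of follower 1 are the true label $b=b_k$. The slots of follower $j$ are used as follows, the last two being empty for $j=1$.

1. Follower $j$ emits its guess, softly if it is nonzero and loudly if it is $0$.
2. Follower $j-1$ emits its own final label loudly, unless the preceding slot matched that label.
3. If $j$ heard a symbol in the second slot, it makes that symbol final and emits it loudly. Otherwise its guess becomes final.

The guess of $j+1$ is the symbol it heard in the third slot, if there is one. Otherwise it is the label matched in the first slot, or $0$ if there is no match.

Let $\Omega$ be the event that all noise coordinates of the epoch are less than $B$ in absolute value. There are at most $12n^2M$ of them, so $P(\Omega^c)\le M^{-2}/2$. On $\Omega$, exactly the loud emissions are heard, and they match no label.

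Suppose that $\Omega$ holds and $j+1$ is the first follower with a wrong final label $b'$. Then $j$ sent no correction. Hence $j+1$ emitted $b'\neq0$ softly, and this matched $b$ at $j$. Also $j$ was silent in its own third slot, for otherwise $j+1$ would have guessed $b$. Hence $j$ emitted $b$ softly, and this matched $b'$ at $j+1$. These two false matches force four specified noise coordinates to exceed $A-\eta$ in absolute value. Summing over $j$ and $b'$ gives probability at most $nMe^{-2(A-\eta)^2}=M^{-2}/2$. The rule is therefore reliable.

A follower $j$ makes at most one soft and three loud emissions. Suppose that $\Omega$ holds and all final labels are correct. Consider the at most four arcs between $j$ and $j\pm1$, each in the first slot of its tail. If all their noise coordinates are less than $\eta$ in absolute value, then $j$ and $j+1$ guess $b$, both guesses are confirmed, and $j$ makes no loud emission. Thus we may take

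$$
\mathcal E_j=A^2+27B^2\big(M^{-2}+8Me^{-\eta^2/2}\big)=\big(\tfrac12+o(1)\big)\log n,
$$

because $M\ge\rho$ and $\log M=O(\log\log n)$. Since $\rho=o(\log n)$, Lemma 1 completes the proof. $\square$

### 3.2. Switching topology

Now let the digraph be a deterministic, piecewise constant function of time. The measurement (4) is available only while the arc $(j,i)$ is present. No balance condition is imposed.

**Theorem 3.** *Given $n$, $\tau>0$ and $\rho\ge4$, there is a single protocol with the following property. If each topology satisfies (A1) and consecutive switches are at least $\tau$ apart, then for all $i$ and $T$,*

$$
J_i(T)\le(N_\rho(T)+1)\big(48\log(2nM)+14d\rho\big).
$$

**Proof.** In each epoch use two consecutive rounds, each of length at most $\tau/3$ and each divided into $n$ slots. Let $B^2=2\log(2n^3M^3)$, and give all emissions amplitude $2B$. Follower 1 emits $b_k$ in the first slot of each round. In each round, every other follower waits for a correlation exceeding $B$ on an arc that was present throughout a slot. It then adopts that label and emits it once, in the next slot of the round if there is one. A follower that receives nothing chooses a fixed label.

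With probability at least $1-M^{-2}$, all of the at most $2n^3M$ relevant noise coordinates are less than $B$ in absolute value. On this event only $b_k$ is ever emitted. At least one round has no switch in its interior, and by (A1) that round reaches every follower. The rule is reliable and uses energy at most $8B^2\le48\log(2nM)$. Apply Lemma 1. $\square$

**Remark 3.** *The slots in Theorem 3 have bounded length, so the emissions become rarer but not smaller. This theorem concerns the integrated error only and does not assert pointwise convergence.*

### 3.3. Lower bounds

We return to fixed topologies and use two standard facts.

First, suppose $dY=F(t,Y)dt+dW$, where $\int|F|^2dt$ is finite a.s. both along $Y$ and along a Brownian motion. Then the law of $Y$ is equivalent to Wiener measure, with density $\exp(\int F\cdot dY-\frac12\int|F|^2dt)$ [22, Chapter 7]. In our network, $\theta$ enters this density only through the arc $(0,1)$. Given all measurements up to time $s$, it is therefore Gaussian with covariance $R(s)^{-1}$. In particular, every protocol satisfies

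$$
E(x_i(t)-x_0(t))^2\ge p(t),\qquad\text{and hence}\qquad c(\overline{\mathcal G})\ge1.\tag{12}
$$

Second, the law of an Itô process $d\widetilde Y=G\,dt+d\widetilde W$ has relative entropy at most $\frac12E\int|G|^2dt$ with respect to Wiener measure [23]. Subtracting the mean along $\widetilde Y$ of the logarithm of the above density gives

$$
\mathrm{KL}\big(\mathrm{Law}\,\widetilde Y\,\big\|\,\mathrm{Law}\,Y\big)\le\frac12E\int|G-F(t,\widetilde Y)|^2dt,\tag{13}
$$

whenever $G$ and $F(\cdot,\widetilde Y)$ have finite expected energy.

Fix $\delta\in(0,1)$ and $\Lambda>2/\delta$. For a unit vector $\mathbf u$ put $r(t)=\mathbf u^TR(t)\mathbf u$. A *window* consists of $\mathbf u$ and times $s<s'<t$ with

$$
r(t)=2r(s')=\delta\Lambda\,r(s).
$$

**Lemma 3.** *Let $\gamma\in(0,1)$ and $K=2^{\lceil1/\gamma\rceil}$. Suppose that every window in $[0,T]$ has $J[s,t]\ge\Lambda$ or $J[s',t]\ge\gamma\Lambda$. Then $J(T)\ge\Lambda N_{K\Lambda}(T)$.*

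**Proof.** Consider an epoch $[t_k,t_{k+1}]\subset[0,T]$ for $\rho=K\Lambda$, and choose $\mathbf u$ with $r(t_{k+1})=K\Lambda r(t_k)$. Let $\tau(y)$ be the first time in the epoch at which $r=y\,r(t_k)$. The triples

$$
\big(\tau(2^j),\ \tau(2^{j-1}\delta\Lambda),\ \tau(2^j\delta\Lambda)\big),\qquad0\le j<\lceil1/\gamma\rceil,
$$

are windows whose final intervals $[s',t]$ do not overlap. Either one window costs at least $\Lambda$, or the final intervals together do. So every completed epoch costs at least $\Lambda$. $\square$

Call $\overline{\mathcal G}$ *$(m,w,\Delta)$-layered*, where $\Delta\ge1$, if the followers form $m$ layers of $w$ followers each with the following properties. Follower 1 is in the first layer, arcs between followers join equal or consecutive layers, and each follower is the tail of at most $\Delta$ arcs to other layers.

**Theorem 4.** *For every $\epsilon\in(0,1)$ there are $K$ and $\Lambda_0$, depending only on $\epsilon$, such that every protocol satisfies*

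$$
J(T)\ge\Lambda\,N_{K\Lambda}(T)\quad\text{for all }T
$$

*in each of the following cases, provided $\Lambda\ge\Lambda_0$:*

*(i) $\overline{\mathcal G}=\vec{\mathcal P}_n$ and $\Lambda=4(1-\epsilon)\log n$;*

*(ii) $\overline{\mathcal G}$ is $(m,w,\Delta)$-layered and $\Lambda=(1-\epsilon)\log m/(\Delta w)$.*

**Proof.** We may assume $J(T)<\infty$. Choose $\delta\in(0,1)$ with $(1-\epsilon)(1+\sqrt\delta)^2\le1-\epsilon/2$, and put $\gamma=2^{-15}\delta\epsilon^3$. By Lemma 3 it suffices to show that a window with $J[s,t]<\Lambda$ has $J[s',t]\ge\gamma\Lambda$.

Let $\mathcal F$ be generated by all measurements up to time $s$ and by the component of $\theta$ orthogonal to $\mathbf u$. Given $\mathcal F$, the variable $\xi=\mathbf u^T\theta$ is Gaussian with variance $1/r(s)$. Let $(\xi',Y')$ be a conditionally independent copy of $(\xi,Y)$ given $\mathcal F$, with positions $x_j'$. The followers in the two runs coincide up to time $s$.

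Write $\|\cdot\|$ and $\|\cdot\|_*$ for the norms of $L^2[s,t]$ and $L^2[s',t]$. The variable $\zeta=(\xi-\xi')\sqrt{r(s)/2}$ is standard normal, and

$$
\|x_0-x_0'\|_*^2=\delta\Lambda\zeta^2.\tag{14}
$$

With $\bar x=E[x_0\mid\mathcal F]$ we have $E\|x_0-\bar x\|^2\le\delta\Lambda$. Conditional independence gives $E\|x_j-x_j'\|^2\le2E\|x_j-\bar x\|^2$. By Minkowski's inequality,

$$
\frac1n\sum_{j=1}^nE\|x_j-x_j'\|^2\le2\Lambda(1+\sqrt\delta)^2.\tag{15}
$$

*Case (i).* Condition on $(\mathcal F,\xi,\xi')$. The restrictions of $x_j$ and $x_j'$ to $[s,t]$ are then independent, with laws $\mu_j$ and $\mu_j'$, say. Let $\omega_j$ be the mass of $\mu_j\wedge\mu_j'$. Put $a=8(1-\epsilon/4)\log n$, and let $\pi_j$ be the conditional probability that $\|x_j-x_j'\|^2\le a$. Denote averages over $j$ by $\bar\omega$ and $\bar\pi$. By (15) and Markov's inequality, $E\bar\pi\ge\epsilon/4$.

The laws $\mu_{j+1}$ and $\mu_{j+1}'$ arise from $\mu_j$ and $\mu_j'$ through the same kernel $\mathsf K$, which adds white noise and applies $F_{j+1}$. If $\|x-x'\|^2\le a$, then $\mathsf K(x,\cdot)\wedge\mathsf K(x',\cdot)$ has mass at least

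$$
q=2P\big(N(0,1)>\sqrt a/2\big)=n^{-1+\epsilon/4+o(1)}.
$$

Let $\nu$ and $\nu'$ be what remains of $\mu_j$ and $\mu_j'$ after removing $\mu_j\wedge\mu_j'$. Their masses are at most $1$, so

$$
\mu_{j+1}\wedge\mu_{j+1}'\ge(\mu_j\wedge\mu_j')\mathsf K+\iint\mathsf K(x,\cdot)\wedge\mathsf K(x',\cdot)\,\nu(dx)\nu'(dx').
$$

The measure $\mu_j\otimes\mu_j'-\nu\otimes\nu'$ is nonnegative with mass at most $2\omega_j$. Hence

$$
\omega_{j+1}\ge\omega_j+q(\pi_j-2\omega_j).
$$

Summing over $j<n$ gives $2\bar\omega\ge\bar\pi-1/n-1/(nq)$. Thus $E\bar\omega\ge\epsilon/10$ if $\Lambda_0$ is large. Since $P(|\zeta|\le\epsilon/20)\le\epsilon/20$, it follows that $E[\bar\omega\zeta^2]\ge(\epsilon/20)^3$.

Every path $x$ satisfies $\|x-x_0\|_*^2+\|x-x_0'\|_*^2\ge\frac12\|x_0-x_0'\|_*^2$. Integrating against $\mu_j\wedge\mu_j'$ and using (14), we obtain

$$
J[s',t]\ge\tfrac14\delta\Lambda\,E[\bar\omega\zeta^2]\ge\gamma\Lambda.
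$$

*Case (ii).* For $1\le k\le m$, form a spliced record $Y^{(k)}$ on $[0,t]$. The followers in layers $1,\dots,k$ keep their measurements from $Y$, and the others take theirs from $Y'$. Let $Q_k$ be the law of $(\theta,Y^{(k)})$ and $Q$ the law of $(\theta,Y)$.

Given $\theta$, the spliced record is an Itô process for the joint filtration of the two runs, with $\xi'$ revealed at time $s$. Its drift on an arc $(j,i)$ is the position of $j$ in the run assigned to $i$. The functional $F_j$, evaluated on this record, gives the position of $j$ in the run assigned to $j$. These differ only on arcs between layers $k$ and $k+1$, and only after time $s$. By (13) and (15),

$$
\frac1m\sum_{k=1}^m\mathrm{KL}(Q_k\|Q)\le\frac\Delta{2m}\sum_jE\|x_j-x_j'\|^2\le(1-\epsilon/2)\log m.\tag{16}
$$

Suppose that $J[s',t]<\gamma\Lambda$. We show that $k$ can then be recovered from $(\theta,Y^{(k)})$ more reliably than (16) permits.

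Put $\eta=\epsilon/8$ and $a=\eta^2\delta\Lambda/4$. Given $\theta$ and a record, let $Z_l$ be the fraction of followers $i$ in layer $l$ with $\|F_i-x_0\|_*^2\le a$. Let $\hat k$ be the least maximizer of $j\mapsto\sum_{l\le j}(Z_l-\frac12)$ on $\{1,\dots,m\}$.

Let $e_l$ be the fraction of layer $l$ with $\|x_i-x_0\|_*^2>a$, and define $e_l'$ likewise for the second run. Markov's inequality gives

$$
\frac1m\sum_lE(e_l+e_l')\le\frac{2\gamma\Lambda}a=\frac\eta8.
$$

Call $k$ *bad* if it lies in an interval of layers on which $e_l+e_l'$ has average at least $1/4$. The union of these intervals has a subcover of multiplicity at most two. So there are at most $8\sum_l(e_l+e_l')$ bad indices, and their expected fraction is at most $\eta$.

If $|\zeta|>\eta$, then $\|x_0-x_0'\|_*>2\sqrt a$ by (14). For the record $Y^{(k)}$ we then have $Z_l=1-e_l$ for $l\le k$ and $Z_l\le e_l'$ for $l>k$. If moreover $k$ is not bad, the sums of $Z_l-\frac12$ are positive over intervals ending at $k$ and negative over intervals starting at $k+1$. Hence $\hat k=k$. It follows that

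$$
\frac1m\sum_kQ_k(\hat k=k)\ge1-2\eta.
$$

By Fano's inequality, the left side of (16) is at least $(1-\epsilon/4)\log m-\log2$. As $\log m\ge\Lambda_0$, this is a contradiction for large $\Lambda_0$. $\square$

Linear protocols obey a much stronger restriction.

**Theorem 5.** *On every digraph satisfying (A1), $c_{\rm lin}(\overline{\mathcal G})\ge\frac1n\sum_{i=1}^n\mathcal R_i$.*

**Proof.** Under (5) the closed loop is a linear Volterra equation. Its unique solution has the form

$$
x_i(t)=\bar x_i(t)+A_i(t)^T\theta+\sum_{(j,l)}\int_0^tB_{i,jl}(t,\tau)\,dW_{jl}(\tau)
$$

with deterministic coefficients. Fix a large $T$ and a unit top eigenvector $\mathbf u$ of $R(T)$. Put $\varphi_0=\mathbf u^T\phi$ and $\varphi_i=\mathbf u^TA_i$. Then $\varphi_l(t)=\sum_{j\in\mathcal N_l}\int_0^tK_{jl}(t,\tau)\varphi_j(\tau)d\tau$ for every follower $l$.

Take any $h$ with $h_0=0$. Set $\theta=0$, drop the terms $c_l$, and replace $dW_{jl}$ by $(h_l-h_j)\varphi_j\,d\tau$. The resulting equation is solved by $x_l=h_l\varphi_l$, because follower $l$ then receives $h_l\varphi_j$ from each neighbor $j$. Thus

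$$
h_i\varphi_i(t)=\sum_{(j,l)}(h_l-h_j)\int_0^tB_{i,jl}(t,\tau)\varphi_j(\tau)\,d\tau.
$$

Write $\|\cdot\|_t$ for the norm of $L^2[0,t]$. The Cauchy–Schwarz inequality and (1) yield

$$
\mathcal R_i\,\varphi_i(t)^2\le\mathrm{Var}(x_i(t)\mid\theta)\,\max_j\|\varphi_j\|_t^2.
$$

Put $C=2\sqrt{nJ(T)}$. Since $\|\varphi_j-\varphi_0\|_T^2\le J_j(T)\le C^2/4$, we have $\|\varphi_j\|_t\le\|\varphi_i\|_t+C$ for all $j\geq0$ and $t\le T$. Substituting $y=\|\varphi_i\|_t$, and using $\|\varphi_0\|_T^2=e^{\ell(T)}-1$, we get

$$
J_i(T)\ge\mathcal R_i\int_0^{\|\varphi_i\|_T}\frac{2y\,dy}{(y+C)^2}\ge\mathcal R_i\Big(\log\frac{e^{\ell(T)}-1}{4nJ(T)}-2\Big).
$$

If $J(T)=O(\ell(T))$, the bracket is at least $(1-o(1))\ell(T)$, and averaging over $i$ proves the claim. Otherwise the protocol has infinite normalized cost. $\square$

### 3.4. The optimal error

We can now state the main result.

**Theorem 6.** *Fix a leader (2) and assume (A1) and (A2).*

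*(i) If (A3) holds, then as $n\to\infty$,*

$$
c(\vec{\mathcal P}_n)=(4+o(1))\frac{\log n}{\log\log n},\qquad c(\mathcal P_n)=\Big(\frac12+o(1)\Big)\frac{\log n}{\log\log n}.
$$

*Without (A3), these expressions are lower bounds and $d$ times them are upper bounds. In either case $c_{\rm lin}(\vec{\mathcal P}_n)\ge n/2$ and $c_{\rm lin}(\mathcal P_n)\ge n/4$.*

*(ii) If (A3) holds, the supremum of $c(\overline{\mathcal G})$ over digraphs of depth $D$ is $(4+o(1))\log D/\log\log D$ as $D\to\infty$.*

*(iii) If the arcs between followers come in opposite pairs, then $c(\overline{\mathcal G})\le C\,\Gamma/\log(1+\Gamma)$, where $C$ depends only on $d$.*

*(iv) Let the followers form the two-way $w\times m$ lattice, $w\le m$, with follower 1 at a corner. Then, with constants depending only on $d$,*

$$
c(\overline{\mathcal G})\asymp\frac{1+w^{-1}\log m}{\log(2+w^{-1}\log m)},\qquad c_{\rm lin}(\overline{\mathcal G})\gtrsim\frac mw+\log m.
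$$

**Proof.** By (6), Theorem 4 gives $c\ge\Lambda/\log(K\Lambda)$. The chain $\mathcal P_n$ is $(n,1,2)$-layered. Letting $n\to\infty$ and then $\epsilon\to0$ proves both lower bounds on $c$ in (i).

For a digraph of depth $D$, apply Theorem 1 with $\kappa_j=\log D$ and $\rho=\log D/\log\log D$. The cost per epoch is $(4+o(1))\log D$, and $\log\rho\sim\log\log D$. Bounding $N_\rho$ by (A3) or by (6) proves the upper bound for $\vec{\mathcal P}_n$. It also proves (ii), since $\vec{\mathcal P}_D$ has depth $D$. Theorem 2 gives the upper bound for $\mathcal P_n$ in the same way. The resistances of the two chains are $\mathcal R_i=i$ and $\mathcal R_i=(i+1)/2$, so Theorem 5 completes (i).

Part (iii) follows from Lemma 2, Theorem 1 with $\rho=4\Gamma$, and (6).

On the lattice, $V(r)\gtrsim r\min(r,w)$ for $1\le r\le D$. Hence $\Gamma\lesssim1+w^{-1}\log m$, and (iii) gives the upper bound in (iv). The lattice is $(m,w,2)$-layered, so Theorem 4 with $\epsilon=1/2$ gives the matching lower bound when $w^{-1}\log m\ge4\Lambda_0$. In the remaining range use (12). Finally, apply the Nash-Williams inequality [21] to the cuts between columns and to those between diagonals. The follower at coordinates $(a,b)$ from the corner, with $a<m$ and $b<w$, has resistance at least $1+a/(2w)$ and at least $\frac14\log(1+a+b)$. Theorem 5 gives the last claim. $\square$

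**Remark 4.** *By (iv), the optimal cost on a lattice stays bounded exactly when its width is at least of order the logarithm of its length. The linear cost is unbounded at every width. By (iii), the optimal cost is also bounded on any family of two-way graphs with $V(r)\gtrsim r^{1+\alpha}$ for $r\le D$ and a fixed $\alpha>0$.*

**Remark 5.** *Theorem 3 with $\rho=\log n$ gives normalized cost $O(\log n/\log\log n)$ under switching. This order cannot be improved, because the constant topology $\vec{\mathcal P}_n$ is allowed.*

**Remark 6.** *The advantage over linear protocols is proved for the integrated error. A follower's error during its own slot is larger than its average error, and we make no optimality claim for the peak error.*

## 4. Numerical example

Consider the leader (3) with $g(t)=g_0(t+t_*)^{\beta-1}$, where $g_0,t_*>0$ and $\beta\in\mathbb R$. Put $\alpha=1+2\max(\beta,0)$, so that $\ell(T)\sim\alpha\log T$. We first check (A3).

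In the time $\tau=t+t_*$, the functions $\mathbf u^T\phi$ lie in the span of $1$ and $\tau^\beta$, or of $1$ and $\log\tau$ if $\beta=0$. This space is invariant under dilations, and all norms on it are equivalent. Hence for every $\eta>0$ there is $C_\eta$ such that all its members $\varphi$ satisfy

$$
\tau\varphi(\tau)^2+\int_\tau^{y\tau}\varphi^2\le C_\eta\,y^{\alpha+\eta}\int_{\tau/2}^\tau\varphi^2\qquad(\tau>0,\ y\ge1).
$$

It follows that $p(t)=O(1/t)$, and that $\rho-1\le C_\eta\big((t_{k+1}+t_*)/(t_k+t_*)\big)^{\alpha+\eta}$ for large $k$. For large $\rho$ this gives

$$
\limsup_{T\to\infty}\frac{N_\rho(T)}{\log T}\le\frac{\alpha+\eta}{\log((\rho-1)/C_\eta)}.
$$

Together with (6), this proves (A3).

In the original units, the optimal coefficient of $\log T$ on the one-way chain is therefore $(4\alpha+o(1))\sigma^2\log n/\log\log n$. The example of [5] has $g(t)=1/(6(t+2))$, so $\alpha=1$. An unknown constant velocity has $\alpha=3$, which is the formula in the Introduction.

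For finite $n$, take $\phi(t)=(1,t)^T$ and $\rho=4$. Then $M=1548800$ and $\log\det R(T)\sim\frac43\ell(T)$. By (6) and (11), $c(\vec{\mathcal P}_n)\le0.962\,(4\log n+283.1)$. The table evaluates the proved bounds and is not a simulation.

| $n$ | protocol of Theorem 1, at most | any linear protocol, at least |
|---|---|---|
| $10^3$ | 299 | 500 |
| $10^4$ | 308 | 5000 |
| $10^6$ | 326 | 500000 |

## 5. Conclusion

For a leader with finitely many unknown Gaussian parameters, measured by one follower, we have determined the best integrated tracking error on long chains. The constants are exact under (A3). We have also found its order on rectangular lattices and its worst-case order under rooted switching with a dwell time. Effective resistance limits every linear protocol. Followers that know their own positions can do far better by signalling through their motion, and the growth that remains on a chain is forced by rare failures of single links. It remains open to characterize the optimal error on an arbitrary digraph, and to find it when peak error or control effort is penalized or the leader is driven by process noise.
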